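# Ordered sums with q distinct weights: formulations of size n log q, and a lower bound for repeated functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Given $n$ functions and nonincreasing nonnegative weights taking $q\ge2$ distinct values, we ask how many linear inequalities are needed to represent the ordered weighted sum of the functions exactly. The known bounds are $O(qn)$, due to Ogryczak and Tamir, and $O(n\log n)$, due to Goemans. We give a formulation of size $O(n\log q)$, which is optimal when the $q$ values occur about equally often. The $O(qn)$ formulation also applies when each function is counted with a multiplicity, and there it is nearly optimal. For $q\le n/2$ we construct multiplicities of $O(n\log n)$ bits, and weights with $q$ distinct positive values, that require $\Omega(qn/\log n)$ inequalities. The same argument gives an $\Omega(n^2/\log n)$ bound for the single machine scheduling polytope with suitable processing times.

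*Keywords:* Linear programming; Extended formulations; k-largest; Ordered median; Lower bounds; Location

## 1. Introduction

Given weights $\lambda_1\ge\dots\ge\lambda_n\ge0$, let $\Lambda(y)$ be the sum of the components of $y\in\mathbb R^n$ in which the $k$th largest is multiplied by $\lambda_k$. We study the size of the linear programs that represent $\Lambda$. Ogryczak and Tamir [7] represent the sum of the $k$ largest components with $2n$ inequalities. If $\lambda$ takes $q$ distinct values, they use one copy of this system for each value. This gives $2qn$ inequalities, a quadratic number for general weights.

Goemans [3] derived a formulation of size $O(n\log n)$ from sorting networks; see [4] for general weights. To our knowledge, $O(n\min\{q,\log n\})$ is the best published upper bound. Replacing the sorting network by a selection network does not help. By a theorem of Alekseev [5, Section 5.3.4], separating the $n/2$ largest inputs from the others already takes $\Omega(n\log n)$ comparators.

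We show that the worst-case size is $\Theta(n\log q)$ for $2\le q\le n$. The upper bound is new, and the matching lower bound is Goemans' counting argument.

The formulation in [7] has an advantage over those based on sorting. Its size does not change if component $i$ is counted $p_i$ times, as when $p_i$ customers share a site or when scenarios have unequal probabilities [8]. We prove that in this generality no formulation is smaller by more than a factor $O(\log n)$ in the worst case, for $q\le n/2$. The best earlier lower bounds that we know for this case come from counting faces and are $O(n\log n)$. Our proof starts from the factorization theorem of Yannakakis [11] and uses the magnitudes of the slacks as well as their zero pattern. Shitov [10] used magnitudes in a related way in his tropical lower bounds.

Section 2 contains the new formulation, and Section 3 the lower bound for multiplicities. Section 4 treats the scheduling polytope and the rectilinear location models of [7]. All our bounds concern the size of exact formulations, not running times.

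## 2. A smaller linear programming formulation

We use the notation of [7]. Thus $(z)_+=\max(z,0)$, $\theta_k(y)$ is the $k$th largest component of $y$, and $\Theta_k(y)=\theta_1(y)+\dots+\theta_k(y)$, with $\Theta_0=0$. Setting $\lambda_{n+1}=0$, we have

$$\Lambda(y)=\sum_{k=1}^n\lambda_k\theta_k(y)=\sum_{k=1}^n(\lambda_k-\lambda_{k+1})\Theta_k(y).\tag{1}$$

A *formulation* of a polyhedron is a system of linear equations and inequalities, possibly with auxiliary variables, whose solution set projects onto the polyhedron. Its *size* is the number of inequalities. A formulation of a convex function is a formulation of its epigraph. Logarithms are to base 2.

We need two known facts, and include their short proofs.

**Lemma 1** ([7])**.** *For $u\in\mathbb R^N$, $h\in\{0,\dots,N\}$ and $t\in\mathbb R$,*

$$\Theta_h(u)\le ht+\sum_{i=1}^N(u_i-t)_+ .$$

*Equality holds if $|\{i:u_i>t\}|\le h\le|\{i:u_i\ge t\}|$.*

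**Proof.** We have $\Theta_h(u)-ht=\sum_{i\le h}(\theta_i(u)-t)$. This is at most the sum of all the positive numbers $u_i-t$. Under the stated condition it includes all of them and no negative one. □

**Lemma 2** ([3])**.** *There is a linear system $\mathcal S_N(u,V)$ in $u\in\mathbb R^N$, $V=(V_0,\dots,V_N)$ and auxiliary variables, with $O(N\log(N+1))$ variables, constraints and nonzero coefficients, such that:*

*(a) every solution satisfies $V_h\ge\Theta_h(u)$ for all $h$;*

*(b) for every $u$ there is a solution with $V_h=\Theta_h(u)$ for all $h$.*

**Proof.** Take a network with $O(N\log N)$ comparators that sorts in nonincreasing order [1], and give it the input $u$. Replace each comparator, with inputs $a,b$ and outputs $a',b'$, by

$$a'+b'=a+b,\qquad a'\ge a,\qquad a'\ge b.$$

Add the equations $V_0=0$ and $V_h=V_{h-1}+v_h$, where $v_h$ is the $h$th output. The true run of the network proves (b).

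For (a), mark $h$ inputs that carry the $h$ largest components, and pass the marks through the network as a 0–1 vector. No comparator decreases the sum of the marked variables, and the marks end on the first $h$ outputs. □

We will apply Lemma 2 only to short vectors, each made of a block of $y$ and several copies of the thresholds of Lemma 1. If a threshold is repeated $r$ times, it occupies $r$ consecutive ranks, and one of these is a multiple of $r$. So it is enough to inspect every $r$th partial sum.

**Lemma 3.** *Let $y\in\mathbb R^B$, let $t_1\ge\dots\ge t_q$, and let $r$ be a positive integer. Let $u\in\mathbb R^{B+rq}$ consist of $y$ and $r$ copies of each of $t_1,\dots,t_q$. Then for $l=1,\dots,q$,*

$$\sum_{i=1}^B(y_i-t_l)_+=\max_{j=0,\dots,\lceil B/r\rceil}\Big\{\Theta_{r(l-1+j)}(u)-r(t_1+\dots+t_{l-1})-jr\,t_l\Big\}.$$

**Proof.** Put $h=r(l-1+j)$, and note that $h\le B+rq$. Since the thresholds are sorted,

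$$\sum_i(u_i-t_l)_+=\sum_{i=1}^B(y_i-t_l)_++r\sum_{k<l}(t_k-t_l).$$

Lemma 1 with $t=t_l$ therefore shows that each term of the maximum is at most the left-hand side.

Now let $c=|\{i:y_i>t_l\}|$ and $j=\lceil c/r\rceil$. Then

$$|\{i:u_i>t_l\}|\le c+r(l-1)\le h\le c+rl\le|\{i:u_i\ge t_l\}|,$$

so equality holds for this $j$. □

### 2.1. Representing q sums simultaneously

Fix ranks $1\le k_1<\dots<k_q\le n$, and suppose that $n>q^2$. Partition the components of $y$ into $\lceil n/q^2\rceil$ blocks. Block $b$ has $B_b\le q^2$ components. Let $u^b$ list these components and $q$ copies of each of the variables $t_1,\dots,t_q$. Consider the following system:

$$
\begin{aligned}
&t_1\ge\dots\ge t_q,\qquad \tau_0=0,\qquad \tau_l=\tau_{l-1}+t_l, && l=1,\dots,q,\\
&\mathcal S_{B_b+q^2}(u^b,V^b), && \text{for all } b,\\
&D_{b,l}\ge V^b_{q(l-1+j)}-q\tau_{l-1}-jq\,t_l, && \text{for all } b,l \text{ and } j=0,\dots,\lceil B_b/q\rceil,\\
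&z_l\ge k_lt_l+\sum_bD_{b,l}, && l=1,\dots,q.
\end{aligned}\tag{2}
$$

**Theorem 1.** *For any $q$ ranks $k_1<\dots<k_q$, the polyhedron*

$$\{(y,z)\in\mathbb R^n\times\mathbb R^q:\ z_l\ge\Theta_{k_l}(y),\ l=1,\dots,q\}$$

*has a formulation with $O(n\log(q+1))$ variables, constraints and nonzero coefficients. The same bound holds for $\Lambda$ whenever $\lambda_1\ge\dots\ge\lambda_n\ge0$ takes at most $q$ distinct values.*

**Proof.** If $n\le q^2$, use $\mathcal S_n(y,V)$ together with $z_l\ge V_{k_l}$. Otherwise use (2).

In any solution of (2), Lemma 2(a) and Lemma 3 with $r=q$ show that $D_{b,l}$ is at least the sum of $(y_i-t_l)_+$ over block $b$. Hence $z_l\ge\Theta_{k_l}(y)$ by Lemma 1.

Conversely, let $(y,z)$ lie in the polyhedron. Set $t_l=\theta_{k_l}(y)$, which is a nonincreasing sequence. Choose $V^b$ as in Lemma 2(b), and let $D_{b,l}$ be the sum of $(y_i-t_l)_+$ over block $b$. Lemma 3 gives the third line of (2), and the equality case of Lemma 1 gives the fourth.

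There are at most $2n/q^2$ blocks. Each contributes one system $\mathcal S_N$ with $N\le2q^2$, and at most $q(q+1)$ further inequalities with at most four variables each. The first and last lines of (2) have $O(n)$ nonzero coefficients. This proves the bound. The statement for $\Lambda$ follows because at most $q$ terms of the last sum in (1) are nonzero. □

As in [7], the values of the weights enter only through the objective $\sum_l(\lambda_{k_l}-\lambda_{k_l+1})z_l$. The constant in [1] is large. Batcher's networks [2] give the size $O(n\log^2(q+1))$ with a moderate constant.

### 2.2. Bounding the size from below

**Proposition 1.** *If $\lambda$ takes $q\ge2$ distinct values, each at least $\lfloor n/q\rfloor$ times, then every formulation of $\Lambda$ has size at least $\frac n4\log q$.*

**Proof.** We follow [3]. For each rearrangement $\pi$ of $\lambda$, the inequality $z\ge\pi\cdot y$ defines a face of the epigraph. By the Cauchy–Schwarz inequality, this is the only such face containing $(\pi,\pi\cdot\pi)$. Distinct rearrangements therefore give distinct faces, whose preimages are distinct faces of the formulation. A system with $R$ inequalities has at most $2^R$ nonempty faces.

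There are at least $(q!)^{\lfloor n/q\rfloor}$ rearrangements. Since $q!\ge q^{q/2}$ and $q\lfloor n/q\rfloor\ge n/2$, the bound follows. □

## 3. A lower bound for repeated functions

Let $p_1,\dots,p_n$ be positive integers, and let $\Theta^p_k(y)$ be the sum of the $k$ largest entries of the list in which $y_i$ appears $p_i$ times. By Lemma 1,

$$\Theta^p_k(y)=\min\Big(kt+\sum_{i=1}^np_id_i^+\Big)$$

subject to

$$d_i^+\ge y_i-t,\qquad d_i^+\ge0,\qquad i=1,\dots,n.$$

A nonnegative combination of $q$ such functions thus has a formulation of size $2qn+1$, whatever the multiplicities are. We show that this is nearly optimal.

We use the following part of the theorem of Yannakakis [11]. Suppose that a polyhedron has a formulation of size $R$. Take any points of the polyhedron and any valid inequalities. Then the matrix of their slacks is a sum of $R+1$ nonnegative matrices of rank at most one. Indeed, by Farkas' lemma each slack function is a nonnegative combination of the constant 1 and the $R$ slacks of the formulation, evaluated at a fixed lift of each point.

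### 3.1. Factoring a matrix with entries of different magnitudes

Let $s,q\ge1$, $n=s+q$, $\beta=n^6$, and $p_i=\beta^i$ for $i=1,\dots,s$. Define a matrix $M$ whose rows are the pairs $(S,l)$ with $S\subseteq\{1,\dots,s\}$ and $l\in\{0,\dots,q\}$, and whose columns are the vectors $\gamma\in\{0,\dots,q\}^s$:

$$M(S,l;\gamma)=\sum_{i\in S}p_i(\gamma_i-l)_++\sum_{i\notin S}p_i(l-\gamma_i)_+ .$$

**Lemma 4.** *Suppose that $M\le M'\le M+1$ entrywise, and that*

$$M'(S,l;\gamma)=\sum_{\rho=1}^Ra_\rho(S,l)\,b_\rho(\gamma)$$

*with all factors nonnegative. Then $R\ge qs/(2\log s+4)$.*

**Proof.** We may assume that $R\le qs$. We select $qs2^{s-1}$ entries, assign each to a term that makes a large contribution to it, and show that no term receives more than $(\log s+2)2^s$ entries.

*The selected entries.* Write $S'\sim_jS$ if $S'$ and $S$ have the same elements greater than $j$. A *triple* is $(S,j,l)$ with $j\in S$ and $0\le l<q$. Its column $\gamma$ is defined by

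$$\gamma_j=l+1,\qquad \gamma_i=0\ \ (i\in S\setminus\{j\}),\qquad \gamma_i=q\ \ (i\notin S).$$

Then $M(S,l;\gamma)=p_j$.

Consider the same column in a row $(S',l')$ with $S'\sim_jS$. The indices $i>j$ contribute nothing to $M(S',l';\gamma)$. The indices $i<j$ contribute at most $qp_j/(\beta-1)$ in total. The index $j$ contributes at most $qp_j$, and it contributes nothing if

$$(j\in S'\text{ and }l'>l)\qquad\text{or}\qquad(j\notin S'\text{ and }l'=l).\tag{3}$$

Since $1\le p_j/(\beta-1)$, we obtain $M'(S',l';\gamma)\le(q+1)p_j$. Under (3) we obtain the stronger bound $M'(S',l';\gamma)\le(q+1)p_j/(\beta-1)$.

Assign the triple to one index $\rho$ with $a_\rho(S,l)b_\rho(\gamma)\ge p_j/R$. Put $\alpha=R(q+1)$. Then $\alpha\le n^3/4$, so $\alpha^2<\beta-1$. Dividing the two upper bounds by this lower bound gives, for all $S'\sim_jS$ and all $l'$,

$$a_\rho(S',l')\le\alpha\,a_\rho(S,l),\tag{4}$$

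$$a_\rho(S',l')<a_\rho(S,l)/\alpha\qquad\text{if (3) holds.}\tag{5}$$

*The triples of one term.* Fix $\rho$, write $a=a_\rho$, and consider only the triples assigned to $\rho$. They have two properties.

(i) If $(S,j,l)$ and $(S,j',l')$ are assigned, then $l=l'$. Otherwise, say, $l'>l$. Then (5) for the first triple gives $a(S,l')<a(S,l)/\alpha$. This contradicts (4) for the second triple.

(ii) If $(S,j,l)$ and $(S',j,l')$ are assigned and $S'\sim_jS$, then $l=l'$ and $a(S',l)\ge a(S,l)/\alpha$. Indeed, (4) for the second triple gives $a(S',l')\ge a(S,l)/\alpha$. Since $j\in S'$, (5) for the first triple excludes $l'>l$. By symmetry $l>l'$ is excluded too.

Let $J(S)$ be the set of indices $j$ such that some triple $(S,j,l)$ is assigned. By (i), these triples have a common value $l=l(S)$, so their number is $|J(S)|$.

*Counting.* Fix $j$ and an equivalence class of $\sim_j$. Let $Z$ consist of the sets $S$ in this class whose $J(S)$ has largest element $j$, and suppose that $Z$ is nonempty. By (ii), all members of $Z$ have the same value $l=l(S)$, and $a(S',l)\ge a(S,l)/\alpha$ for all $S,S'\in Z$. Comparing this with (5) for the triple $(S,i,l)$, we find that

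$$S,S'\in Z,\quad i\in J(S),\quad S'\sim_iS\quad\Longrightarrow\quad i\in S'.\tag{6}$$

Generate a random member of $Z$ by deciding the membership of $j,j-1,\dots,1$ in this order. Toss a fair coin when both decisions can be completed to a member of $Z$, and otherwise take the forced decision. By (6), on the way to $S$ no coin is tossed at any $i\in J(S)$. So $S$ is generated with probability at least $2^{|J(S)|-j}$. Consequently at most $2^{j-c}$ members of $Z$ have $|J(S)|\ge c$.

There are $s$ values of $j$, and $2^{s-j}$ classes for each. Hence, for $c\ge1$, at most $s2^{s-c}$ sets $S$ have $|J(S)|\ge c$. The number of triples assigned to $\rho$ is therefore

$$\sum_S|J(S)|\le2^s\sum_{c\ge1}\min\{1,s2^{-c}\}\le2^s(\log s+2).$$

There are $qs2^{s-1}$ triples in all, and the lemma follows. □

### 3.2. Bounding the size of formulations with multiplicities

**Theorem 2.** *For $1\le q<n$ there are multiplicities $p_1,\dots,p_n$ of $O(n\log n)$ bits, with total $(q+1)P$ for an integer $P$, such that every formulation of*

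$$\Lambda^p=\Theta^p_P+\Theta^p_{2P}+\dots+\Theta^p_{qP}$$

*has size at least*

$$\frac{q(n-q)}{2\log n+4}-1 .$$

The weights here are $q,q-1,\dots,1,0$, and each is applied to an equal share of the repeated list.

**Proof.** Let $s=n-q$, take $p_1,\dots,p_s$ as in Section 3.1, and put $P=p_1+\dots+p_s$. Give each of the last $q$ components the multiplicity $P$. Write the argument of $\Lambda^p$ as $(y,t)\in\mathbb R^s\times\mathbb R^q$.

Suppose that $t_1\ge\dots\ge t_q$. Then at most $kP$ entries of the repeated list exceed $t_k$, and at least $kP$ entries are at least $t_k$. By Lemma 1,

$$\Theta^p_{kP}(y,t)=P(t_1+\dots+t_k)+\sum_{i=1}^sp_i(y_i-t_k)_+.\tag{7}$$

Next, for $\gamma\in\{0,\dots,q\}^s$ and arbitrary $(y,t)$,

$$\Theta^p_{kP}(y,t)\ge P(t_1+\dots+t_k)+\sum_{i:\gamma_i<k}p_i(y_i-t_k).\tag{8}$$

To see this, observe that the right-hand side is a sum of exactly $kP$ entries of the list. It takes all copies of $t_1,\dots,t_{k-1}$, all copies of the $y_i$ with $\gamma_i<k$, and the remaining entries from the copies of $t_k$. Summing (8) over $k$ gives, for each $\gamma$, a valid inequality for the epigraph of $\Lambda^p$.

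For a row $(S,l)$, let $y$ be the incidence vector of $S$. Let $t_k=1$ for $k\le l$ and $t_k=0$ for $k>l$. By (7), the slack of inequality $\gamma$ at the point of the graph above $(y,t)$ is

$$\sum_{i=1}^sp_i\Big(\sum_{k=1}^q(y_i-t_k)_+-\sum_{k>\gamma_i}(y_i-t_k)\Big).\tag{9}$$

The expression in parentheses equals $(\gamma_i-l)_+$ if $i\in S$, and $(l-\gamma_i)_+$ otherwise. Thus the slack matrix is $M$, and Lemma 4 applies. □

## 4. Related problems and extensions

We first consider the single machine scheduling polytope [9]. For processing times $p_1,\dots,p_n>0$, this is the convex hull of the vectors $C$ of completion times of the $n!$ schedules without idle time. Let $W=\sum_ip_i$. The invertible affine map $x_i=p_i(2C_i-p_i-W)$ takes it to a polytope $X$. For a schedule, $x\cdot y$ is a sum of terms $\pm p_ip_j(y_i-y_j)$, one for each pair, with the sign given by the order of the two jobs. Hence

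$$\max_{x\in X}x\cdot y=G(y):=\sum_{i<j}p_ip_j|y_i-y_j| .$$

Up to a factor and a linear term, $G$ is the ordered sum of the repeated list with linearly decreasing weights. The formula shows that $X$ is a projection of a cube, so it has a formulation of size $n(n-1)$ (see [4]). For equal processing times it is a permutahedron, and size $O(n\log n)$ suffices [3].

**Theorem 3.** *For $n\ge2$ there are integer processing times of $O(n\log n)$ bits for which every formulation of the scheduling polytope has size at least $\lfloor n^2/4\rfloor/(2\log n+4)-1$.*

**Proof.** Let $q=\lfloor n/2\rfloor$ and $s=n-q$. Take $p_1,\dots,p_s$ and $P$ as in Theorem 2, and give the last $q$ jobs the processing time $P^2$. For each column $\gamma$, put $\sigma_{ik}=1$ if $k>\gamma_i$ and $\sigma_{ik}=-1$ otherwise. The linear function

$$P^2\sum_{i=1}^s\sum_{k=1}^qp_i\sigma_{ik}(y_i-t_k)+P^4\sum_{k<k'}(t_k-t_{k'})$$

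is at most $G(y,t)$ everywhere. Its coefficient vector $x^\gamma$ therefore lies in $X$.

For a row $(S,l)$, take $(y,t)$ as in the proof of Theorem 2. The inequality $x\cdot(y,t)\le G(y,t)$ is valid for $X$. Using $|z|=2(z)_+-z$ and (9), its slack at $x^\gamma$ is

$$2P^2M(S,l;\gamma)+\Big(\sum_{i\in S}p_i\Big)\Big(P-\sum_{i\in S}p_i\Big).$$

After division by $2P^2$ this lies between $M$ and $M+1$. Lemma 4 completes the proof. □

For all positive processing times, $G$ is linear on the same cones, so the polytope has the face lattice of the permutahedron. No lower bound that depends only on the face lattice can therefore exceed $O(n\log n)$.

Large multiplicities are necessary for a nearly quadratic bound in Theorem 2. Suppose that all $p_i<2^L$, and let $I_b$ be the set of indices whose multiplicity has binary digit $b$ equal to 1. Then

$$\sum_ip_i(y_i-t)_+=\sum_{b<L}2^b\sum_{i\in I_b}(y_i-t)_+ .$$

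Treat each $I_b$ as one block, and apply Lemmas 2 and 3 with $r=\lceil\sqrt n\,\rceil$. The proof of Theorem 1 then represents any $q\le n$ functions $\Theta^p_k$ by $O(L(n+q\sqrt n)\log n)$ inequalities.

Next we consider the rectilinear ordered median problem [6,7], which is to minimize $\Lambda(w_1\|x-v^1\|_1,\dots,w_n\|x-v^n\|_1)$ over $x\in\mathbb R^d$, with $w_i\ge0$. Since $\Lambda$ is monotone, we may attach to the system of Theorem 1 the constraints

$$y_i=\sum_{j=1}^dy_{i,j},\qquad y_{i,j}\ge\pm w_i(x_j-v^i_j),\qquad i=1,\dots,n,\ \ j=1,\dots,d.$$

This linear program has $2nd+O(n\log(q+1))$ constraints. The corresponding program of [7] has $2nd+2qn$.

Proposition 1 and Theorem 2 also hold for this location objective when $d=n\ge3$, $w_i=1$, and the $v^i$ are the unit vectors. Near $x^0=(\frac12,\dots,\frac12)$ we have $\|x-v^i\|_1=1+\sum_jx_j-2x_i$. This is an invertible affine map that takes $x^0$ to a constant vector. The tangent cone of the epigraph above $x^0$ is therefore an affine copy of the epigraph of $\Lambda$, or of $\Lambda^p$. Any formulation of the epigraph yields one of this cone, by keeping only the inequalities that are tight at a lift of the apex.

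Finally, we note two questions that our arguments leave open. Proposition 1 is a worst-case bound, and we have not determined the optimal size for each individual $\lambda$ whose values occur with very different frequencies. We also do not know whether the factor $\log n$ can be removed from Theorems 2 and 3. Because of this factor, Theorem 2 gives no superlinear bound when $q=O(\log n)$.
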